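# Edge-Cost Clustering by Stereographic Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Schulman's approximation theorem for dividing $n$ weighted points into $k$ clusters, when each pair sharing a cluster is charged its squared Euclidean distance. The proof covers every cost function that embeds isometrically in $\ell_2^2$, including $\ell_1$ and $\ell_2$.

With high probability the cut is within a factor $1-\varepsilon$ of the maximum. For two clusters, moreover, either the cost is within a factor $1+\varepsilon$ of the minimum, or less than an $\varepsilon$ fraction of the data is mislabelled. For fixed parameters the runtime for $\ell_2^2$ is linear in the size of the input, in every dimension.

The algorithm has three steps. (a) A random linear map makes the dimension constant. (b) Stereographic projection, with a change of weights, puts the points on the unit sphere and leaves every edge cost unchanged. (c) A grid merges the points into a constant number, whose partitions are all tried.

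## Contents

1. Introduction
2. Merging process
3. The case $\phi=\ell_2^2$
4. Other cost functions, including $\ell_1$ and $\ell_2$
5. Discussion
6. Appendix: embedding $\ell_1$ and $\ell_2$

# 1 Introduction

Let $T$ be a set of $n$ points with weights $w_u\ge0$, and let $\phi_{u,v}$ be a symmetric nonnegative cost function that vanishes on the diagonal. The *edge* $\{u,v\}$ costs $e_{u,v}=w_uw_v\phi_{u,v}$. A set $S\subseteq T$ and a $k$-partition $\mathcal S=(S_1,\dots,S_k)$ of $T$ cost

$$\phi(S)=\sum_{\{u,v\}\subseteq S}e_{u,v},\qquad \phi(\mathcal S)=\sum_i\phi(S_i).$$

We seek a partition whose cost is near the minimum, $\phi_{\rm opt}$. We assume $2\le k\le n$. Empty clusters are allowed, since splitting a cluster never raises the cost.

Write $w_S$ for the weight of $S$. The distance between 2-partitions $\mathcal S=(S,\bar S)$ and $\mathcal R=(R,\bar R)$ is the fraction of the weight that must change sides to turn one into the other:

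$$\Delta(\mathcal S,\mathcal R)=\min\{w_{S\triangle R},\ w_T-w_{S\triangle R}\}/w_T.$$

For $0<\varepsilon<1$, call $\mathcal S$ *$\varepsilon$-close* to optimum if the following hold.

- **(a)** $\phi(T)-\phi(\mathcal S)\ge(1-\varepsilon)(\phi(T)-\phi_{\rm opt})$.
- **(b)** If $\phi_{\rm opt}\ge\varepsilon\phi(T)/3$, then $\phi(\mathcal S)\le(1+\varepsilon)\phi_{\rm opt}$.
- **(c)** If $\phi_{\rm opt}<\varepsilon\phi(T)/3$ and $k=2$, then $\Delta(\mathcal S,\mathcal R)<\varepsilon$ for every optimal $\mathcal R$.

Schulman [19] proved that for fixed $k,\varepsilon,\delta$, and any cost function embeddable in $\ell_2^2$, such a partition can be found with probability $1-\delta$ in time $n^{O(\log\log n)}$. His runtime is linear for $\ell_2^2$ in dimension $d=o(\log n/\log\log n)$. (Where we have the constant 3, his proof has 17 and his introduction omits the constant. See Note 6.)

We prove this theorem with runtime $O(nd)$, the time needed to read the points, for every $d$. For an embeddable cost function given as a table, the runtime is $O(n^3)$. We count operations on real numbers, including square roots and integer parts.

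The proof for $\ell_2^2$ occupies sections 2 and 3.2–3.4. Its only probabilistic estimate is the second moment of the error in the squared length of one vector. It needs no sampling of points, no structure theory of optimal clusters, no enumeration of arrangements and no union bound. Section 3.5 is a supplement which recovers the explicit runtimes of [19] when the parameters are not fixed. Earlier work is discussed in section 3.1.

The obstacle to simply rounding the points to a grid is that a few distant points may carry much of the cost. We begin with a change of variables that removes this obstacle.

# 2 Merging process

Call $\phi(\mathcal S)-\phi_{\rm opt}$ the *excess* of $\mathcal S$. Suppose the edge costs $e_{u,v}$ are replaced by $e'_{u,v}$, with *total change* $D=\sum_{\{u,v\}}|e_{u,v}-e'_{u,v}|$. Then for every partition $\mathcal S$,

$$\phi(\mathcal S)-\phi_{\rm opt}\ \le\ \phi'(\mathcal S)-\phi'_{\rm opt}+D. \tag{1}$$

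To see this, let $\mathcal R$ be optimal for $\phi$. Each edge enters $\phi(\mathcal S)-\phi(\mathcal R)$ with coefficient $0$ or $\pm1$, so this difference is at most $\phi'(\mathcal S)-\phi'(\mathcal R)+D$.

Now let $\phi_{u,v}=|x_u-x_v|^2$ with $x_u\in\mathbb R^d$. Put $m_S=\sum_{u\in S}w_ux_u$ and $q_S=\sum_{u\in S}w_u|x_u|^2$. Expanding the square gives, for any $P,Q\subseteq T$,

$$\sum_{u\in P,\,v\in Q}w_uw_v|x_u-x_v|^2=w_Pq_Q+w_Qq_P-2\langle m_P,m_Q\rangle. \tag{2}$$

In particular $\phi(S)=w_Sq_S-|m_S|^2$, so the cost of a partition can be computed in time $O(nd)$.

If $\phi(T)=0$, every partition is optimal. Otherwise translate the points, and rescale the weights and coordinates, so that

$$w_T=1,\qquad m_T=0,\qquad q_T=1. \tag{3}$$

This divides every edge cost by $\phi(T)$. Given $0<\gamma\le1$, the process continues in three stages.

**Lift.** Give $u$ the new position and weight

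$$z_u=\frac{(2x_u,\ |x_u|^2-1)}{|x_u|^2+1}\in\mathbb R^{d+1},\qquad p_u=\frac{w_u(|x_u|^2+1)}{2}.$$

By (3), the new weights sum to 1. Multiplying out gives

$$1-\langle z_u,z_v\rangle=\frac{2|x_u-x_v|^2}{(|x_u|^2+1)(|x_v|^2+1)}.$$

The case $u=v$ shows that $z_u$ is a unit vector. Hence $|z_u-z_v|^2=2-2\langle z_u,z_v\rangle$, and

$$p_up_v|z_u-z_v|^2=w_uw_v|x_u-x_v|^2. \tag{4}$$

The points now lie on the unit sphere, their total weight is still 1, and no edge cost has changed.

**Round.** Tile $\mathbb R^{d+1}$ by a grid of cubes of diameter $\gamma$. In each occupied cube choose one of the points, and move the others onto it. Each inner product changes by at most $2\gamma$, so each squared distance changes by at most $4\gamma$. Since $\sum_{\{u,v\}}p_up_v\le1/2$, the total change is at most $2\gamma$.

**Merge.** Replace each group of coincident points by one point carrying their combined weight. This leaves the optimum unchanged. Indeed, edges within a group cost nothing. So, with the points outside the group held fixed, putting a member $u$ in cluster $i$ costs $p_uc_i$, where $c_i$ is the same for all members. The whole group can therefore go to a cluster with least $c_i$. Treating the groups in turn gives an optimal partition that splits none of them.

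Each coordinate of an occupied cube takes at most $2\sqrt{d+1}/\gamma+2$ values, and the groups can be found by radix sort. Together with (1), this proves:

**Theorem 1** *Let $T$ be an $\ell_2^2$ instance in $\mathbb R^d$ with $\phi(T)>0$. In time $O(nd+d^{3/2}/\gamma)$, the merging process maps $T$ onto a set $U$ of at most $(2\sqrt{d+1}/\gamma+2)^{d+1}$ unit vectors, of total weight 1. A $k$-partition of $U$ with excess $\tau$ pulls back to a $k$-partition of $T$ with excess at most $(\tau+2\gamma)\phi(T)$.* □

# 3 The case $\phi=\ell_2^2$

## 3.1 Related literature

The closest precedent for our outline concerns max cut with unsquared Euclidean distances. Lammersen, Sidiropoulos and Sohler [15] reduce that problem to constant dimension (see also [5]). They then apply the coreset of Frahling and Sohler [9], which moves points together using a hierarchy of grids. Dallal and Krauthgamer [6] give dimension reductions and coresets that preserve the cost of every partition multiplicatively. Their coresets necessarily grow with $n$.

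The ingredients of section 2 are individually known. The formula for chordal distance is classical, and Schulman uses stereographic projection to turn separating spheres into hyperplanes. The weights $p_u$ are the normalized weighted degrees. Up to scale they are his sampling rates, and also the multiplicities with which Fernandez de la Vega and Kenyon [8] clone points. That a point need not be split between clusters is noted in [8, 19, 6]. Our contribution is to use the projection and these weights together, so that (4) holds and a single grid suffices. We have not seen this step in earlier work, nor the short proof of Lemma 4.

For metrics, another route to guarantee (a) is to reduce to a dense instance [8, 14] and then invoke an approximation scheme for dense graphs, such as [2] or the greedy scheme of Mathieu and Schudy [17]. Most of the work then lies in analyzing that scheme. Bender and Krauthgamer [3] analyze sampling directly, using a minimax theorem, symmetrization and a contraction inequality. These methods handle all metrics, which ours does not. In our setting, (1) and (4) take their place.

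Finally, Fernandez de la Vega, Karpinski, Kenyon and Rabani [7] approximate $\phi_{\rm opt}$ multiplicatively however small it is, and Karthik et al. [13] do so in nearly linear time. Those longer arguments go beyond the theorem of [19], and we neither use nor reprove them.

## 3.2 Reduction to constant dimension

By (1), a projection only has to preserve distances on average. We use the sparse random map of [4, 20], with a second moment calculation that goes back to [1]. Let $A$ be an $r\times d$ matrix whose columns $a_1,\dots,a_d$ are drawn independently and uniformly from the $2r$ signed coordinate vectors of $\mathbb R^r$.

**Proposition 2** *With probability at least $1/2$, replacing each $x_u$ by $Ax_u$ causes a total change of at most $\sqrt{8/r}\,\phi(T)$.*

**Proof:** For $\xi\in\mathbb R^d$ we have $|A\xi|^2-|\xi|^2=2\sum_{i<j}\xi_i\xi_j\langle a_i,a_j\rangle$. The product of two different terms has mean zero, because some column occurs in just one of them and is symmetrically distributed. Also $E\langle a_i,a_j\rangle^2=1/r$. Therefore

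$$E\big(|A\xi|^2-|\xi|^2\big)^2=\frac4r\sum_{i<j}\xi_i^2\xi_j^2\le\frac2r|\xi|^4,$$

and so $E\big||A\xi|^2-|\xi|^2\big|\le\sqrt{2/r}\,|\xi|^2$. Take $\xi=x_u-x_v$, multiply by $w_uw_v$, and sum over the edges. The expected total change is at most $\sqrt{2/r}\,\phi(T)$, and Markov's inequality finishes the proof. □

## 3.3 Randomized approximation algorithm

Given $0<\eta\le1$, set $r=\lceil32/\eta^2\rceil$ and $\gamma=\eta/12$. One trial consists of these steps.

1. If $d>r$, replace each $x_u$ by $Ax_u$.
2. Apply the merging process, obtaining $U$.
3. Find an optimal $k$-partition of $U$ by trying them all, and pull it back to $T$.

(If step 1 makes all edge costs zero, the trial returns any partition.) Run $\lceil\log_2(1/\delta)\rceil$ independent trials, and output the partition that is cheapest in the original instance.

Let $\phi'$ denote costs after step 1. With probability at least $1/2$, that step causes a total change of at most $\eta\phi(T)/2$. In that event $\phi'(T)\le\frac32\phi(T)$. Suppose the partition of $U$ has excess $\tau\le\eta/6$; exhaustive search gives $\tau=0$. By Theorem 1 and (1), the trial returns a partition of excess at most

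$$\Big(\frac\eta6+2\gamma\Big)\cdot\frac32\phi(T)+\frac\eta2\phi(T)=\eta\,\phi(T).$$

Step 1 takes time $O(nd)$, since $A$ has only $d$ nonzero entries. The size of $U$ is bounded in terms of $\eta$ alone, so the time for the search depends only on $k$ and $\eta$. We have shown:

**Theorem 3** *For fixed $k,\eta,\delta$, the algorithm runs in time $O(nd)$. With probability at least $1-\delta$ its output satisfies $\phi(\mathcal S)\le\phi_{\rm opt}+\eta\,\phi(T)$.* □

## 3.4 Two cheap clusterings nearly agree

The next inequality sharpens Lemma 24 of [19].

**Lemma 4** *Any 2-partitions $\mathcal S,\mathcal R$ of an $\ell_2^2$ instance satisfy $\Delta(\mathcal S,\mathcal R)\,\phi(T)\le\phi(\mathcal S)+\phi(\mathcal R)$.*

**Proof:** We may assume (3), so that $\phi(T)=1$. Let $P=S\triangle R$ and $Q=T-P$. Every edge between $P$ and $Q$ lies within a cluster in exactly one of the two partitions. Since $m_Q=-m_P$ and $q_P+q_Q=1$, equation (2) gives

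$$\phi(\mathcal S)+\phi(\mathcal R)\ \ge\ w_Pq_Q+w_Qq_P+2|m_P|^2\ \ge\ \min\{w_P,w_Q\}.\qquad\square$$

**Theorem 5 (main theorem)** *Fix $k,\varepsilon,\delta$. Given $n$ weighted points in $\mathbb R^d$ with $\phi=\ell_2^2$, an $\varepsilon$-close $k$-partition can be found in time $O(nd)$ with probability at least $1-\delta$.*

**Proof:** Apply Theorem 3 with $\eta=\varepsilon^2/3$.

(a) A uniformly random partition has expected cost $\phi(T)/k$, so $\phi(T)-\phi_{\rm opt}\ge\phi(T)/2$. As $\eta\le\varepsilon/2$, the excess is at most $\varepsilon(\phi(T)-\phi_{\rm opt})$.

(b) If $\phi_{\rm opt}\ge\varepsilon\phi(T)/3$, the excess is at most $\eta\phi(T)\le\varepsilon\phi_{\rm opt}$.

(c) Otherwise, for $k=2$, Lemma 4 gives $\Delta(\mathcal S,\mathcal R)\le2\phi_{\rm opt}/\phi(T)+\eta<2\varepsilon/3+\varepsilon^2/3<\varepsilon$. □

**Note 6** The introduction of [19] uses the same $\varepsilon$ for the threshold on $\phi_{\rm opt}/\phi(T)$ and for the mislabelled fraction. The statement proved there (Corollary 26 and Note 27) has a factor 17 between them, and ours has a factor 3. The either-or statement in the abstract of [19] follows from Theorem 5 as written.

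No argument from near-optimal cost alone can bring the factor below 2. Put weight $a\le1/2$ at $0$ and weight $(1-a)/2$ at each of $\pm1$. There are two optimal partitions, at distance $a=2\phi_{\rm opt}/\phi(T)$, so Lemma 4 is tight. An arbitrarily small shift of the middle point makes either one the unique optimum.

## 3.5 A faster search for variable parameters

Theorem 23 and Proposition 28 of [19] give runtimes for guarantee (a) that are explicit in all the parameters. To match them we only need to replace the exhaustive search in step 3. We guess a few linear statistics of the optimum, solve a relaxation and round, in the manner of [2, 11, 7]. The relaxation is solved by the Frank–Wolfe iteration [10], with its standard analysis [12]. Below, $C$ denotes an absolute constant, not always the same one.

First we count cubes more carefully. In $\mathbb R^j$, a cube of diameter $\gamma\le1$ has volume $(\gamma/\sqrt j)^j$, and the unit ball has volume at most $(2\pi e/j)^{j/2}$. The grid cubes meeting the unit ball lie in the ball of radius 2, so there are at most $(9/\gamma)^j$ of them. Those meeting the unit sphere lie between radii $1-\gamma$ and $1+\gamma$. Since $(1+\gamma)^j-(1-\gamma)^j\le\gamma2^j$, there are at most $\gamma(9/\gamma)^j$ of these. Thus $|U|\le9(9/\gamma)^d$ in Theorem 1.

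**Proposition 7** *Let $U$ consist of unit vectors $z_u\in\mathbb R^{d+1}$ with weights $p_u$ summing to 1, and let $0<\tau\le1$. A $k$-partition of excess at most $\tau$ can be found deterministically in time $|U|\,(C/\tau)^{k(d+1)/2+1}$.*

**Proof:** A fractional partition $y$ gives each point $u$ a probability vector $(y_{u1},\dots,y_{uk})$. Define $W\in\mathbb R^k$ and $M\in\mathbb R^{k(d+1)}$ by $W_i=\sum_up_uy_{ui}$ and $M_i=\sum_up_uy_{ui}z_u$. Then $W$ is a probability vector and $|M|\le1$. Put

$$f(y)=|W|^2-|M|^2=\sum_i\sum_{u,v}y_{ui}y_{vi}\,p_up_v\big(1-\langle z_u,z_v\rangle\big).$$

On ordinary partitions, $f$ is the cost. The terms with $u=v$ vanish, so $f$ is affine in the probability vector of each point. Any $y$ can therefore be rounded, one point at a time, to a partition of cost at most $f(y)$.

For $g=(g_1,\dots,g_k)\in\mathbb R^{k(d+1)}$, the function

$$f_g(y)=f(y)+|M-g|^2=|W|^2-2\langle g,M\rangle+|g|^2$$

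is convex in $y$. To minimize it approximately, start from any $y$. At step $t=0,1,\dots$, let $y'$ assign each $u$ to a cluster minimizing $W_i-\langle g_i,z_u\rangle$. Then replace $y$ by $y+\lambda(y'-y)$, where $\lambda=2/(t+2)$. This changes $f_g$ by

$$\lambda\langle\nabla f_g(y),\,y'-y\rangle+\lambda^2|W'-W|^2.$$

Let $h_t=f_g(y)-\min f_g$ before step $t$. Our $y'$ minimizes the displayed inner product, which by convexity is then at most $-h_t$. Also $|W'-W|^2\le2$. Hence $h_{t+1}\le(1-\lambda)h_t+2\lambda^2$, and induction gives $h_t\le8/(t+2)$ for $t\ge1$. After $\lceil16/\tau\rceil$ steps the gap is at most $\tau/2$.

Do this with $g$ at the center of each grid cube of diameter $\sqrt{\tau/2}$ that meets the unit ball. Round each result and keep the cheapest. Let $y^*$ be an optimal partition. For the cube containing its vector $M^*$,

$$f(y)\le f_g(y)\le f_g(y^*)+\tau/2\le f(y^*)+\tau.$$

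There are at most $(162/\tau)^{k(d+1)/2}$ cubes, which can be listed coordinate by coordinate. Each takes time $O(|U|kd/\tau)$. □

Use this search in step 3, with $\tau=\eta/6$. In dimension $d$ the total exponent of $1/\eta$ is $d+k(d+1)/2+1\le k(d+1)$. Omitting or retaining step 1 gives, respectively, the two bounds below.

**Theorem 8** *For all $k,\eta,\delta$, a $k$-partition of excess at most $\eta\phi(T)$ can be found deterministically in time*

$$O(nd)+(C/\eta)^{k(d+1)}.$$

*With $r=\lceil32/\eta^2\rceil$, one can also be found with probability at least $1-\delta$ in time*

$$\big(O(nd)+(C/\eta)^{k(r+1)}\big)\log(2/\delta).\qquad\square$$

Taking $\eta=\varepsilon/2$ gives guarantee (a). For comparison, [19] assumes $d<n$ and works in dimension $d'=\min\{d,O(\varepsilon^{-2}\log n)\}$, with a sample of size $L=\Omega(\varepsilon^{-2}\log(n/\delta))$. Beyond a linear pass over the input, each of its two runtime bounds is at least $L^{k(d'+1)/2}$. Once $n$ exceeds an absolute constant, our first bound is within this when $d'=d$, and our second is within it when $d'$ has order $\varepsilon^{-2}\log n$.

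# 4 Other cost functions, including $\ell_1$ and $\ell_2$

Suppose that $\phi$ is given as a table, and that $\phi_{u,v}=|x_u-x_v|^2$ for some unknown vectors. Fix $o\in T$. The matrix with entries $\frac12(\phi_{o,u}+\phi_{o,v}-\phi_{u,v})$ is the Gram matrix of the vectors $x_u-x_o$. A Cholesky factorization therefore realizes $\phi$ in $\mathbb R^n$ in time $O(n^3)$, and Theorem 5 applies. The appendix shows that such vectors exist for $\ell_1$ and $\ell_2$.

**Corollary 9** *Fix $k,\varepsilon,\delta$. Given the table of a cost function that embeds isometrically in $\ell_2^2$, such as $\ell_1$ or $\ell_2$, an $\varepsilon$-close $k$-partition can be found in time $O(n^3)$ with probability at least $1-\delta$.* □

**Note 10** A nearly isometric embedding also suffices. When one exists, it can be computed by the semidefinite program of Linial, London and Rabinovich [16]. Suppose $\phi\le\phi'\le K\phi$, where $\phi'$ is an $\ell_2^2$ cost function. Apply Theorem 3 to $\phi'$. By (1), the excess for $\phi$ is at most $(K\eta+K-1)\phi(T)$. Lemma 4 holds for $\phi$ with an extra factor $K$ on the right. The proof of Theorem 5 then goes through whenever $\eta$ and $K-1$ are at most $\varepsilon^2/10$.

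# 5 Discussion

A sample of the points must be shown to represent many partitions at once. That is why [19] first restricts the shapes of optimal clusters and then counts them. Here every point is accounted for, and the edge costs change little in total, so (1) treats all partitions together. Identity (4) makes this possible with a single grid, by trading distance from the center of gravity for weight.

The error of the method is a small fraction of $\phi(T)$, which is all that Schulman's theorem requires. Multiplicative approximation of an arbitrarily small $\phi_{\rm opt}$ calls for further ideas, such as those of [7, 13].

# 6 Appendix: embedding $\ell_1$ and $\ell_2$

These embeddings are classical (see [18, 16]). It is enough to map into a Hilbert space, since finitely many vectors span a Euclidean space.

For $a\in\mathbb R$, let $H_a(t)=\mathbf 1[t<a]-\mathbf 1[t<0]$. Then $\int(H_a-H_b)^2\,dt=|a-b|$.

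For $\ell_1$, send $\xi\in\mathbb R^d$ to $(H_{\xi_1},\dots,H_{\xi_d})$. The squared distance between the images of $\xi$ and $\zeta$ is $\sum_i|\xi_i-\zeta_i|$.

For $\ell_2$, send $\xi$ to the function $(\theta,t)\mapsto H_{\langle\theta,\xi\rangle}(t)$, where $\theta$ is uniform on the unit sphere. The squared distance between images is $E_\theta|\langle\theta,\xi-\zeta\rangle|$. By rotational symmetry this is a fixed positive multiple of $|\xi-\zeta|$, and rescaling completes the embedding. □
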